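# The residual of the Lepskiĭ principle under variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hofmann and Mathé proved that, under a variational inequality with concave index function $\varphi$, the Lepskiĭ principle for Tikhonov regularization in Banach spaces has error $\mathcal O(\varphi(\delta))$. They left open whether its residual is $\mathcal O(\delta)$. We show that in general it is not, and we determine the loss. If the error measure is a metric for which the penalty and the forward operator are Lipschitz, and the parameter grid reaches down to the a priori choice, then the residual is at most $\delta[(\Lambda\ln_+(\varphi(\delta)/\delta))^{1/p}+C]$, where $p$ is the misfit exponent. The explicit constant $\Lambda$ is best possible whenever $\varphi(t)/t\to\infty$ as $t\to0$. In $\ell^1$ regularization with squared Hilbert space misfit and the original threshold, every finitely smoothing operator admits a solution at which the logarithmic order occurs. For every injective operator on $\ell^1$ whose columns tend to zero in norm, the worst-case residual fails to be $\mathcal O(\delta)$ at a generic solution. Summing the Lepskiĭ comparisons removes the logarithm. We also find the sharp orders for powers of a metric and for penalties that are not Lipschitz.

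AMS classification scheme numbers: 65J20, 47J06, 47A52

## 1. Introduction

Let $F:\mathcal D(F)\subseteq X\to Y$ act between real Banach spaces. We wish to recover a solution $x^\dagger$ of the ill-posed equation $F(x)=y$ from data with

$$\|y^\delta-y\|\le\delta. \tag{1.1}$$

For $\alpha>0$ we denote by $x_\alpha$ a minimizer of the Tikhonov functional

$$\frac1p\|F(x)-y^\delta\|^p+\alpha\mathcal R(x),\qquad x\in\mathcal D(F), \tag{1.2}$$

and by $\rho(\alpha):=\|F(x_\alpha)-y^\delta\|$ its *residual*. Here $1<p<\infty$, the penalty $\mathcal R:X\to[0,\infty]$ is convex, and $\mathcal R(x^\dagger)<\infty$. We assume that minimizers exist (cf. [7]); they need not be unique. Errors are measured by $E=d^{\,r}$, where $d$ is a metric and $r\ge1$. We call $r=1$ the *metric case*.

Convergence rates are obtained from the following condition, which goes back to [7]. An index function is continuous and strictly increasing on $(0,\infty)$, and tends to zero at the origin.

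**Assumption VI.** *There are $0<\beta\le1$, a concave index function $\varphi$, and a set $\mathcal M$ containing $x^\dagger$ and all minimizers considered, such that*

$$\beta E(x,x^\dagger)\le\mathcal R(x)-\mathcal R(x^\dagger)+\varphi(\|F(x)-F(x^\dagger)\|),\qquad x\in\mathcal M. \tag{1.3}$$

Hofmann and Mathé [8] analyzed three parameter choices under this assumption. The first two are the a priori choice $\alpha=\Phi_p(\delta)$, where $\Phi_p(t):=t^p/\varphi(t)$, and the discrepancy principle on the grid $\Delta_q:=\{\alpha_j=q^j\alpha_0:j\ge1\}$, $0<q<1$. Both lead into what is called there a *convergence region*, meaning that

$$\rho(\alpha)=\mathcal O(\delta)\quad\text{and}\quad|\mathcal R(x_\alpha)-\mathcal R(x^\dagger)|=\mathcal O(\varphi(\delta)). \tag{1.4}$$

The error rate $\mathcal O(\varphi(\delta))$ then follows from (1.3).

The third choice is the Lepskiĭ principle (cf. [10, 11]). Fix a threshold $\kappa>0$ and an index $m=m(\delta)$. Then $\alpha_*$ is the largest $\alpha\in\{\alpha_1,\dots,\alpha_m\}$ such that

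$$\alpha' E(x_{\alpha'},x_\alpha)\le\kappa\delta^p \tag{1.5}$$

for all $\alpha'\in\Delta_q$ with $\alpha_m\le\alpha'<\alpha$. In the metric case, with $\kappa=2(1+2p(2+p)^{1/(p-1)})/(p\beta)$ and $\alpha_m\le\Phi_p(\delta)$, this rule also has error $\mathcal O(\varphi(\delta))$ [8, Theorem 3]. For other error measures see [8, Remark 4] and [3]. The proof bypasses (1.4), and [8, Section 5] leaves open whether $\rho(\alpha_*)=\mathcal O(\delta)$.

For $r=2$ a negative answer is to be expected from Hilbert space theory. There the Lepskiĭ principle avoids the saturation of the discrepancy principle by choosing larger parameters (cf. [5, 11]). This argument does not apply to the metric case, for which the theorem in [8] is stated and whose main application is $\ell^1$ regularization [2, 4]. The later studies of balancing in variational regularization known to us, such as [3, 6], bound the reconstruction error. In the linear statistical setting of [1], the error in the data space is controlled by building it into the comparisons. We know of no sharp residual bound for the rule (1.5).

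We use the Lipschitz conditions

$$|\mathcal R(x)-\mathcal R(x')|\le L_{\mathcal R}\,d(x,x'),\qquad x,x'\in\mathcal M, \tag{LR}$$

$$\|F(x)-F(x')\|\le L_F\,d(x,x'),\qquad x,x'\in\mathcal M. \tag{LF}$$

Both hold for linear $\ell^1$ regularization. Our main result concerns the metric case under (LR) and (LF), with $\alpha_m\le\Phi_p(\delta)$ and $\varphi(t)/t\to\infty$ as $t\to0$. It states that

$$\limsup_{\delta\to0}\ \sup_{y^\delta}\ \frac{\rho(\alpha_*)^p}{\delta^p\ln(\varphi(\delta)/\delta)}\ \le\ \Lambda:=\frac{p\,\kappa L_{\mathcal R}\,(1-q)}{q\ln(1/q)}, \tag{1.6}$$

and that for each such $\varphi$ and all $p,q,\kappa$ equality holds for a linear problem.

Section 2 explains the mechanism behind (1.6), and Section 3 gives the upper bounds. Section 4 contains three lower bounds. The first attains $\Lambda$, and the other two apply to prescribed operators. In Section 5 we modify the rule so that the logarithm disappears. A discussion follows in Section 6, and an appendix supplies the examples for the remaining cases.

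## 2. Methodology and a basic residual bound

As is well known, $\rho(\alpha)$ is nondecreasing and $\mathcal R(x_\alpha)$ is nonincreasing in $\alpha$. Moreover, the minimal value of (1.2) is concave in $\alpha$, with derivative $\mathcal R(x_\alpha)$ almost everywhere (cf. [9]). We need a discrete form of this fact, which expresses the growth of the residual through the penalty alone.

**Proposition 1** *Let $1\le i\le k$ and $g_j:=\mathcal R(x_{\alpha_j})-\mathcal R(x_{\alpha_i})$. Then*

$$\frac{\rho(\alpha_i)^p-\rho(\alpha_k)^p}{p}\le\frac{1-q}{q}\sum_{j=i+1}^k\alpha_jg_j+\alpha_kg_k. \tag{2.1}$$

*Proof:* Comparing $x_{\alpha_j}$ with $x_{\alpha_{j+1}}$ in (1.2) at $\alpha=\alpha_j$ gives

$$\frac{\rho(\alpha_j)^p-\rho(\alpha_{j+1})^p}{p}\le\alpha_j(g_{j+1}-g_j).$$

Sum over $i\le j<k$, and use $g_i=0$ and $\alpha_{j-1}=\alpha_j/q$. □

In the metric case under (LR), the test (1.5) bounds each term $\alpha_jg_j$ by a multiple of $\delta^p$. The residual, however, depends on their sum. For upper bounds we therefore count the grid points that can contribute. For lower bounds we build solutions from many components, which the regularization discards at different values of $\alpha$. Each loss passes the test, while the misfits accumulate.

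For $0<s\le\alpha_1$ we write $\lfloor s\rfloor$ for the largest grid point not exceeding $s$, so that $qs<\lfloor s\rfloor\le s$. We shall repeatedly use two consequences of concavity,

$$\varphi(\lambda t)\le\lambda\varphi(t)\quad(\lambda\ge1),\qquad \frac{\varphi(\varepsilon)}{\varepsilon}\min\{\varepsilon,t\}\le\varphi(t)\quad(\varepsilon,t>0). \tag{2.2}$$

## 3. Upper bounds based on the variational inequality

Throughout this section Assumption VI holds, $\alpha_m\le\Phi_p(\delta)$, and $\kappa>0$ is arbitrary. We put $c_p:=(1+2p)^{1/(p-1)}$ and $\ln_+:=\max\{\ln,0\}$. The first estimate is a version of [8, Corollary 1]; see also [4].

**Lemma 1** *If $t\ge\delta$ and $\alpha\le\Phi_p(t)$, then $\rho(\alpha)\le c_pt$ and*

$$\beta E(x_\alpha,x^\dagger)\le\mathcal R(x_\alpha)-\mathcal R(x^\dagger)+(c_p+1)\varphi(t).$$

*Proof:* Write $\rho=\rho(\alpha)$. Minimality and (1.3) give

$$\rho^p\le\delta^p+p\alpha(\mathcal R(x^\dagger)-\mathcal R(x_\alpha))\le\delta^p+p\alpha\varphi(\rho+\delta).$$

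If $\rho\ge t$, then $\varphi(\rho+\delta)\le2\rho\varphi(t)/t$, whence $\rho^p\le(1+2p)t^{p-1}\rho$. This proves the first claim. The second follows from (1.3) and (2.2). □

**Theorem 1** *Let $r=1$, and assume (LR), (LF) and $\max\{\delta^{p-1},\Phi_p(\delta)\}\le\alpha_1$. Then*

$$\rho(\alpha_*)\le\delta\left[\Big(\Lambda\ln_+\frac{\varphi(\delta)}{\delta}\Big)^{1/p}+c_p+\Big(\frac{p\kappa L_{\mathcal R}}q\Big)^{1/p}+\frac{\kappa L_F}q\right].$$

*Proof:* Let $\alpha_k=\lfloor\Phi_p(\delta)\rfloor$ and $b=\lfloor\max\{\delta^{p-1},\Phi_p(\delta)\}\rfloor$. By Lemma 1 we may assume $\alpha_*>\alpha_k$. Put $\alpha_i=\min\{b,\alpha_*\}$. Then

$$k-i\le1+\frac{\ln_+(\varphi(\delta)/\delta)}{\ln(1/q)}.$$

For $i<j\le k$, monotonicity, (LR) and (1.5) give

$$g_j\le\mathcal R(x_{\alpha_j})-\mathcal R(x_{\alpha_*})\le\kappa L_{\mathcal R}\delta^p/\alpha_j.$$

Proposition 1 and Lemma 1 now yield

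$$\rho(\alpha_i)^p\le\delta^p\Big[c_p^p+\frac{p\kappa L_{\mathcal R}}q+\Lambda\ln_+\frac{\varphi(\delta)}\delta\Big].$$

If $\alpha_*\le b$ we are done. Otherwise $\alpha_i=b$, and (LF) with (1.5) gives

$$\rho(\alpha_*)\le\rho(b)+L_F\kappa\delta^p/b\le\rho(b)+\kappa L_F\delta/q.\qquad\square$$

**Remark 1** This proves (1.6). If instead $\varphi(t)/t$ is bounded, then $\rho(\alpha_*)=\mathcal O(\delta)$. With the threshold from [8], condition (LR) turns the error rate into the second half of (1.4). So in this case the Lepskiĭ choice does reach a convergence region.

If $r>1$ or (LR) is dropped, the loss can be a power of $\delta$, and it also affects the *penalty deficit* $\mathcal R(x^\dagger)-\mathcal R(x_{\alpha_*})$. Define $t_\delta$ and $u_\delta$ by

$$\frac{t_\delta^{p+r}}{\varphi(t_\delta)}=\delta^p,\qquad u_\delta^p\,\varphi(u_\delta)^{r-1}=\delta^p. \tag{3.1}$$

**Theorem 2** *Let $r\ge1$ and assume (LF). The following bounds hold for all small $\delta$, with $C$ independent of $\delta$ and $y^\delta$.*

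*(i) We have $\rho(\alpha_*)\le Ct_\delta$ and $\mathcal R(x^\dagger)-\mathcal R(x_{\alpha_*})\le C\varphi(t_\delta)$.*

*(ii) If $r>1$ and (LR) holds, then $\rho(\alpha_*)\le C\delta^{p/(p+r-1)}$ and $\mathcal R(x^\dagger)-\mathcal R(x_{\alpha_*})\le C\varphi(u_\delta)$.*

*Proof:* (i) Since $\varphi(t)\ge\varphi(1)t$ for $t\le1$, we have $\delta=\mathcal O(t_\delta)$. Put $t=\max\{\delta,t_\delta\}$ and $a=\lfloor\Phi_p(t)\rfloor$. Lemma 1 covers $\alpha_*\le a$. Otherwise, because $\delta^p\le t^r\Phi_p(t)$,

$$\rho(\alpha_*)\le c_pt+L_F(\kappa\delta^p/a)^{1/r}\le\big(c_p+L_F(\kappa/q)^{1/r}\big)t.$$

By (1.3) the penalty deficit is at most $\varphi(\rho(\alpha_*)+\delta)$.

(ii) Put $v=\delta^{p/(p+r-1)}$. For small $\delta$ we have $\Phi_p(\delta)\le v^{p-1}$. Repeat the proof of Theorem 1 with $b=\lfloor v^{p-1}\rfloor$. Now $g_j\le L_{\mathcal R}(\kappa\delta^p/\alpha_j)^{1/r}$, so the right-hand side of (2.1) is at most

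$$C\delta^{p/r}\sum_{\alpha_j\le b}\alpha_j^{1-1/r}\le C'\delta^{p/r}v^{(p-1)(1-1/r)}=C'v^p.$$

Beyond $b$ the residual grows by at most $L_F(\kappa\delta^p/b)^{1/r}=\mathcal O(v)$.

For the deficit, note that $u_\delta\ge\delta$ for small $\delta$, and put $a=\lfloor\Phi_p(u_\delta)\rfloor$. For parameters up to $a$ the deficit is at most $(c_p+1)\varphi(u_\delta)$ by Lemma 1. Between $a$ and $\alpha_*$ it grows by at most $L_{\mathcal R}(\kappa\delta^p/a)^{1/r}\le L_{\mathcal R}(\kappa/q)^{1/r}\varphi(u_\delta)$. □

Appendix A shows that all four orders are sharp.

## 4. Lower bounds

In this section $X=\ell^1$, $\mathcal R(x)=\|x\|_1$ and $E(x,x')=\|x-x'\|_1$. The operator $F=A$ is linear, bounded and injective, and $\|Ae_k\|\to0$ for the unit vectors $e_k$. Minimizers then exist (cf. [4]), and (LR), (LF) hold with $L_{\mathcal R}=1$, $L_F=\|A\|$. We write $P_n$ for the projection onto the first $n$ coordinates and $V_n$ for its range.

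We say that $a\in\Delta_q$ is *reached* if (1.5) holds for all grid points $\alpha'<\alpha\le a$. Then $\alpha_*\ge a$ and $\rho(\alpha_*)\ge\rho(a)$, whatever the value of $m$. The same holds for the variants of the rule that stop at the first failed comparison or compare only neighbours (cf. [6]). Our lower bounds thus cover these variants too.

To verify Assumption VI we argue as in [2]. Suppose that $|h_k|\le\gamma_k\|Ah\|$ for all $h\in\ell^1$ and all $k$. Since $|s|+|t|-|s+t|\le2\min\{|s|,|t|\}$ for real $s,t$, we get

$$\|h\|_1\le\|z+h\|_1-\|z\|_1+2\sum_k\min\{|z_k|,\gamma_k\|Ah\|\},\qquad z,h\in\ell^1. \tag{4.1}$$

### 4.1. The exact constant

**Theorem 3** *Let $p>1$, $\kappa>0$ and the grid be arbitrary, and let $\varphi$ be a concave index function with $\varphi(t)/t\to\infty$ as $t\to0$. There are an injective compact diagonal operator $A:\ell^1\to\ell^1$ and $x^\dagger\in\ell^1$ with the following properties.*

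*(i) Assumption VI holds with this $\varphi$, with $\beta=1$ and $\mathcal M=\ell^1$.*

*(ii) For some $\delta_n\to0$ and data $y^{\delta_n}$ obeying (1.1),*

$$\liminf_{n\to\infty}\frac{\rho(\alpha_*)^p}{\delta_n^p\ln(\varphi(\delta_n)/\delta_n)}\ge\Lambda.$$

*Proof:* We define $x^\dagger$ and the entries $Ae_k=\sigma_ke_k$ in consecutive finite blocks.

*The $n$th block.* Suppose that the first $J\ge0$ coordinates are defined and form the vector $z\ge0$. Put $\sigma=\min\{1/n,\sigma_1,\dots,\sigma_J\}$. For small $\delta$ let $b_1<\dots<b_N$ be the grid points in $[B\Phi_p(\delta),\sigma\delta^{p-1}]$. The constant $B$ will depend on $n$ but not on $\delta$. As $\delta\to0$,

$$N\sim\frac{\ln(\varphi(\delta)/\delta)}{\ln(1/q)}.$$

Put $\vartheta=\kappa\delta^p(1-q)/q$, and fix an integer $i_0\ge1$ with $(1+1/i_0)^{1-1/p}<1/q$. For $1\le i\le N$ define

$$x^\dagger_{J+i}=\frac{\vartheta}{b_i},\qquad\sigma_{J+i}=b_i\big(p\vartheta(i+i_0)\big)^{1/p-1}.$$

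The numbers $\sigma_{J+i}$ increase strictly with $i$. The partial sums

$$S_i:=\sum_{l\le i}\sigma_{J+l}x^\dagger_{J+l}=(p\vartheta)^{1/p}\sum_{l\le i}\frac1p(l+i_0)^{1/p-1}$$

satisfy $S_i^p<p\vartheta(i+i_0)$ and $S_N^p\sim p\vartheta N$. Hence

$$\sigma_{J+i}S_i^{p-1}<b_i,\qquad S_N^p\sim\Lambda\delta^p\ln(\varphi(\delta)/\delta). \tag{4.2}$$

For small $\delta$ we have $S_N>\delta$, and therefore

$$\sigma_{J+N}<b_N/S_N^{p-1}<\sigma. \tag{4.3}$$

*The minimizers.* Let $z'$ be $z$ extended by the new block, and take $y^\delta=Az'$. Whatever positive entries $\sigma_k$ are chosen later, every minimizer $x=x_\alpha$ satisfies $0\le x\le z'$ coordinatewise, because truncation decreases both terms of (1.2). On this box the $k$th partial derivative of (1.2) is $\alpha-\sigma_k\rho(\alpha)^{p-1}$. Thus

$$x_k>0\ \Rightarrow\ \alpha\le\sigma_k\rho(\alpha)^{p-1},\qquad x_k<z'_k\ \Rightarrow\ \alpha\ge\sigma_k\rho(\alpha)^{p-1}.$$

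In particular, if $x_k>0$, then $x_l=z'_l$ whenever $\sigma_l>\sigma_k$.

If $x_{J+i}>0$, it follows that $\rho(\alpha)\le S_i$, and so $\alpha<b_i$ by (4.2). If $x_k<z_k$ for some $k\le J$, then all new coordinates of $x$ vanish. In that case $\rho(\alpha)\ge S_N$, and $\alpha>b_N$ by (4.3).

Consequently, for $\alpha\le b_N$ the minimizer agrees with $z$ in the first $J$ coordinates, and it vanishes at $J+i$ whenever $b_i\le\alpha$. For grid points $\alpha'<\alpha\le b_N$ this gives

$$\|x_{\alpha'}-x_\alpha\|_1\le\sum_{b_i>\alpha'}\frac\vartheta{b_i}\le\frac{\vartheta q}{(1-q)\alpha'}=\frac{\kappa\delta^p}{\alpha'}.$$

So $b_N$ is reached, and $\rho(b_N)=S_N$.

*Assembling the blocks.* Since $b_i=q^{1-i}b_1$, there is $C_0=C_0(p,q,\kappa)$ with

$$\sum_ix^\dagger_{J+i}\le C_0\frac{\delta^p}{b_1},\qquad\sum_i\frac1{\sigma_{J+i}}\le C_0\frac{\delta^{p-1}}{b_1}.$$

Choose $B=2^{n+1}C_0$. Then the block has norm at most $2^{-n-1}\varphi(\delta)$, and by (2.2)

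$$\sum_i\min\Big\{x^\dagger_{J+i},\frac t{\sigma_{J+i}}\Big\}\le2^{-n-1}\varphi(t),\qquad t>0. \tag{4.4}$$

Now fix $\delta=\delta_n$ so small that $S_N^p\ge(1-1/n)\Lambda\delta_n^p\ln(\varphi(\delta_n)/\delta_n)$ and $\max\{2\delta_n,\varphi(\delta_n)\}\le\delta_{n-1}$, where $\delta_0=1$.

By (4.3), $\|A\|\le1$ and $\sigma_k\to0$. The blocks after the $n$th have total norm at most $\delta_n$, so $y^{\delta_n}$ obeys (1.1). This proves (ii). Item (i) follows from (4.1) with $\gamma_k=1/\sigma_k$ by summing (4.4) over $n$. □

### 4.2. Finitely smoothing operators

Now the operator is prescribed. Let $Y$ be a Hilbert space, and suppose that for some $\nu>0$ and $0<\underline c\le\overline c$,

$$\underline c\,\|(k^{-\nu}h_k)\|_{\ell^2}\le\|Ah\|\le\overline c\,\|(k^{-\nu}h_k)\|_{\ell^2},\qquad h\in\ell^1. \tag{4.5}$$

This is the usual form of a finitely smoothing operator in wavelet coordinates (cf. [12]). The vectors $f_k:=k^\nu Ae_k$ need not be orthogonal, so we first select a nearly orthogonal subsequence. In this subsection $C,C_0,C_1$ depend only on $\nu,\underline c,\overline c$.

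**Lemma 2** *There are indices $k_l\in(2^l,2^{l+1}]$, $l\ge1$, such that*

$$\sum_{l>j}|\langle f_{k_l},Ah\rangle|\le C_0\big(\|Ah\|+2^{-j\nu}\|h\|_1\big)\qquad\text{for all } j\ge0,\ h\in\ell^1.$$

*Proof:* Let $Q_i$ be the orthogonal projection onto $AV_{2^i}$. By duality, the upper bound in (4.5) gives $\sum_k|\langle f_k,g\rangle|^2\le\overline c^{\,2}\|g\|^2$ for $g\in Y$. Hence $\sum_k\|Q_if_k\|^2\le\overline c^{\,2}2^i$. The average of

$$\sum_{i=0}^l2^{(l-i)/2}\|Q_if_k\|^2$$

over $k\in(2^l,2^{l+1}]$ is therefore at most $4\overline c^{\,2}$. So some $k_l$ in this range satisfies $\|Q_if_{k_l}\|\le2\overline c\,2^{-(l-i)/4}$ for all $i\le l$.

By (4.5), $\|AP_{2^i}h\|\le C\|Ah\|$ and $\|A(I-P_{2^i})h\|\le\overline c\,2^{-i\nu}\|h\|_1$. Thus

$$|\langle f_{k_l},Ah\rangle|\le C2^{-(l-i)/4}\|Ah\|+C2^{-i\nu}\|h\|_1.$$

Take for $i$ the integer part of $(l+j)/2$, and sum over $l>j$. □

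**Theorem 4** *Let $Y$ be a Hilbert space, let $A$ satisfy (4.5), and let $p=2$ and $\kappa>2$. Let $\varphi$ be a concave index function with $\varphi(t)/t\to\infty$ as $t\to0$. There are $x^\dagger\in\ell^1$, $c>0$ and $\delta_n\to0$ with the following properties.*

*(i) Assumption VI holds with this $\varphi$, with $\beta=1$ and $\mathcal M=\ell^1$.*

*(ii) For all data $y^{\delta_n}$ obeying (1.1),*

$$\rho(\alpha_*)\ge c\,\delta_n\sqrt{\ln(\varphi(\delta_n)/\delta_n)}.$$

For $p=2$ and $\beta=1$ the threshold from [8] is $\kappa=17$, so it is covered.

*Proof:* Again we add one block at a time. Let $z$ have finite support, and choose $l_0\ge1$ with $\sum_{k\in\operatorname{supp}z}k^\nu\le2^{l_0\nu}$. For $\varepsilon>0$, $l_1>l_0$ and $l_0\le j\le l_1$ put

$$z^j=z+\varepsilon\sum_{l=l_0+1}^jk_l^\nu e_{k_l},\qquad s_j=2C_0\varepsilon2^{-j\nu}.$$

Consider any data with

$$\|y^\delta-Az^{l_1}\|\le\delta+\varepsilon. \tag{4.6}$$

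*The minimizers.* Given $0<\alpha\le s_{l_0}$, let $j$ be the smallest index in $(l_0,l_1]$ with $s_j\le\alpha$, and let $j=l_1$ if there is none. Then $\alpha\le s_{j-1}$, so $\alpha2^{j\nu}\le C\varepsilon$. Put $h=x_\alpha-z^j$. Minimality, (4.6) and Lemma 2 give

$$\tfrac12\|Ah\|^2+\alpha\big(\|z^j+h\|_1-\|z^j\|_1\big)\le\langle y^\delta-Az^j,Ah\rangle\le(\delta+C\varepsilon)\|Ah\|+\tfrac\alpha2\|h\|_1.$$

For $j=l_1$ the lemma is not needed here. By (4.1) with $\gamma_k=k^\nu/\underline c$,

$$\|z^j+h\|_1-\|z^j\|_1\ge\|h\|_1-C2^{j\nu}\|Ah\|.$$

Together these yield $\|Ah\|^2+\alpha\|h\|_1\le2(\delta+C\varepsilon)\|Ah\|$, and hence

$$\|Ah\|\le2(\delta+C\varepsilon),\qquad\alpha\|h\|_1\le(\delta+C\varepsilon)^2. \tag{4.7}$$

Also $\alpha\|z^j-z\|_1\le C\alpha\varepsilon2^{j\nu}\le C\varepsilon^2$. Therefore

$$\alpha\|x_\alpha-z\|_1\le(\delta+C_1\varepsilon)^2,\qquad0<\alpha\le s_{l_0}.$$

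From now on let $\varepsilon=(\sqrt{\kappa/2}-1)\delta/C_1$, with $\delta$ so small that $s_{l_0}\le\alpha_1$. By the triangle inequality, $a=\lfloor s_{l_0}\rfloor$ is reached.

Fix an integer $j_q\ge\log_2(1/q)/\nu$, and suppose that $l_1\ge l_0+j_q$. The index $j$ belonging to $\alpha=a$ is at most $l_0+j_q$. From (4.5)–(4.7) we obtain

$$\rho(a)\ge\|A(z^{l_1}-z^j)\|-(\delta+\varepsilon)-\|Ah\|\ge\underline c\,\varepsilon\sqrt{l_1-l_0-j_q}-C(\delta+\varepsilon). \tag{4.8}$$

*Assembling the blocks.* At stage $n$ let $z$ be the sum of the previous blocks, and put $\eta_n=2^{-n-1}\min\{1,\underline c\}$. For small $\delta$ take $l_1$ maximal with

$$W:=\sum_{l=l_0+1}^{l_1}k_l^\nu\le\eta_n\frac{\varphi(\varepsilon)}\varepsilon.$$

The $n$th block is $z^{l_1}-z$. Since $W$ is comparable to $2^{l_1\nu}$, we have $l_1\sim\log_2(\varphi(\delta)/\delta)/\nu$ as $\delta\to0$. So for sufficiently small $\delta=\delta_n$, inequality (4.8) gives the bound in (ii), with $c$ independent of $n$. We also require $\max\{2\varepsilon_n,\overline c\,\varphi(\varepsilon_n)\}\le\varepsilon_{n-1}$, where $\varepsilon_0=1$.

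The $n$th block has norm at most $\eta_n\varphi(\varepsilon_n)$. Let $x^\dagger$ be the sum of all blocks. The blocks after the $n$th change the exact data by at most $\varepsilon_n$, so (1.1) implies (4.6). This proves (ii).

With $t=\|Ah\|$, the contribution of the $n$th block to the sum in (4.1) is

$$W\min\{\varepsilon_n,t/\underline c\}\le\eta_n\varphi(t/\underline c)\le2^{-n-1}\varphi(t).$$

This proves (i). □

### 4.3. Arbitrary compact operators

The failure of the order $\delta$ needs neither (4.5) nor any geometric property of $Y$.

**Theorem 5** *Let $Y$ be any Banach space, and let $A:\ell^1\to Y$ be bounded, linear and injective with $\|Ae_k\|\to0$. Let $p>1$, $\kappa>0$ and the grid be arbitrary. Then for all $x^\dagger$ in a dense $G_\delta$ subset of $\ell^1$,*

$$\limsup_{\delta\to0}\ \sup_{\|y^\delta-Ax^\dagger\|\le\delta}\frac{\rho(\alpha_*)}\delta=\infty.$$

By [4], every $x^\dagger\in\ell^1$ satisfies Assumption VI here, with $\beta=1/2$, $\mathcal M=\ell^1$ and some $\varphi$. So these solutions lie within the scope of [8].

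*Proof:* Put $\theta_n=\sup_{k>n}\|Ae_k\|$. There are nondecreasing constants $\Gamma_n>0$ with

$$\|P_nh\|_1\le\tfrac14\|h\|_1+\Gamma_n\|Ah\|,\qquad h\in\ell^1 \tag{4.9}$$

(cf. [4]). Otherwise there would be unit vectors $h^i$ with $Ah^i\to0$ and $\|P_nh^i\|_1>1/4$. A coordinatewise limit of a subsequence would be nonzero, and it would lie in the kernel of $A$ because $\theta_k\to0$. From (4.9) we obtain, for $v\in V_n$,

$$\|v+h\|_1-\|v\|_1\ge\|h\|_1-2\|P_nh\|_1\ge\tfrac12\|h\|_1-2\Gamma_n\|Ah\|. \tag{4.10}$$

*The data.* Fix a finitely supported $z$ and an integer $N\ge20/q$. Choose $n_0<\dots<n_N$ such that $z\in V_{n_0}$ and

$$\theta_{n_{j+1}}\le\frac1{4N\Gamma_{n_j}},\qquad0\le j<N. \tag{4.11}$$

There is $u\in V_{n_N}$ with

$$\operatorname{dist}(Au,AV_{n_j})=(1-j/N)^{1/p},\qquad0\le j\le N.$$

This is the finite step of Bernstein's lethargy theorem (cf. [13]), and we recall the argument. Start from $u=0$, and suppose the distances are correct for all indices greater than $j$. Subtract an element of $V_{n_{j+1}}$ so that $\|Au\|=\operatorname{dist}(Au,AV_{n_{j+1}})$. The distance to $AV_{n_j}$ is then below its target. By injectivity and the intermediate value theorem, adding a multiple of $e_{n_{j+1}}$ corrects it. Neither operation changes the later distances.

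For $\varepsilon>0$ take the data $y^\delta=A(z+\varepsilon u)$, where $\kappa\delta^p=70\varepsilon^p/N$. Choose $z^j\in V_{n_j}$ with

$$\|Az^j-y^\delta\|=\operatorname{dist}(y^\delta,AV_{n_j})=\varepsilon(1-j/N)^{1/p}=:D_j.$$

Splitting $x_\alpha$ by $P_{n_i}$ shows that

$$\rho(\alpha)\ge D_i-\theta_{n_i}\|x_\alpha-z^j\|_1,\qquad j\le i. \tag{4.12}$$

*The minimizers.* Put $s_j=\varepsilon^{p-1}/(N\Gamma_{n_j})$ for $j\le N-2$, and $s_{N-1}=0$. Let $s_{j+1}<\alpha\le s_j$, and write $h=x_\alpha-z^j$ and $\rho=\rho(\alpha)$. Minimality, (4.10) and $\|Ah\|\le\rho+\varepsilon$ give

$$\frac\alpha2\|h\|_1\le\frac{D_j^p-\rho^p}p+\frac{2\varepsilon^{p-1}}N(\rho+\varepsilon). \tag{4.13}$$

The first term on the right is at most $\varepsilon^{p-1}(\varepsilon-\rho)$. As $N\ge6$ and the left-hand side is nonnegative, we get $\rho\le2\varepsilon$.

Next, $D_{j+2}^{p-1}\theta_{n_{j+2}}\le\alpha/4$. This follows from (4.11) if $j<N-2$, and from $D_N=0$ if $j=N-2$. Convexity of $t\mapsto t^p$ and (4.12) therefore give

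$$\frac{\rho^p}p\ge\frac{D_{j+2}^p}p+D_{j+2}^{p-1}(\rho-D_{j+2})\ge\frac{D_{j+2}^p}p-\frac\alpha4\|h\|_1.$$

Insert this into (4.13). Since $D_j^p-D_{j+2}^p=2\varepsilon^p/N$, we obtain $\alpha\|h\|_1\le32\varepsilon^p/N$. By (4.9), $\|z^j-z^0\|_1\le\frac83\Gamma_{n_j}\varepsilon$. Hence

$$\alpha\|x_\alpha-z^0\|_1\le\frac{35\varepsilon^p}N=\frac{\kappa\delta^p}2,\qquad0<\alpha\le s_0.$$

For small $\varepsilon$ it follows that $a=\lfloor s_0\rfloor$ is reached. By (4.11) and (4.12),

$$\rho(a)\ge D_1-\theta_{n_1}\frac{35\varepsilon^p}{Nqs_0}\ge\varepsilon\Big(1-\frac1N-\frac{35}{4qN}\Big)\ge\frac\varepsilon2.$$

Thus, for every $m$ and every selection of minimizers,

$$\rho(\alpha_*)\ge\tfrac12(\kappa N/70)^{1/p}\,\delta. \tag{4.14}$$

*Genericity.* Let $U_N$ be the union of the open sets $\{x:\|Ax-y^\delta\|<\delta\}$ over all pairs $(\delta,y^\delta)$ with $\delta<1/N$ that have property (4.14). For every finitely supported $z$, the set $U_N$ contains $z+\varepsilon u$ for all small $\varepsilon$. So $U_N$ is open and dense. By Baire's theorem, $\bigcap_{N\ge20/q}U_N$ is the required set. □

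## 5. Modified parameter choice

### 5.1. A summed Lepskiĭ principle

The analysis in [8] rests on the bound $\alpha E(x_\alpha,x^\dagger)\le C\delta^p$ for each $\alpha\le\Phi_p(\delta)$, see Lemma 3 there. In fact the sum over all such grid points obeys a bound of the same order. Put $K_0:=(c_p+2)/(\beta(1-q))$.

**Lemma 3** *Suppose that Assumption VI holds and $\alpha_m\le\Phi_p(\delta)\le\alpha_1$. With $\alpha_k=\lfloor\Phi_p(\delta)\rfloor$ we have*

$$\sum_{j=k}^m\alpha_jE(x_{\alpha_j},x^\dagger)\le K_0\delta^p\qquad\text{and}\qquad\alpha_kE(x_{\alpha_k},x^\dagger)\le(1-q)K_0\delta^p.$$

*Proof:* Put

$$G_j=\mathcal R(x_{\alpha_j})-\mathcal R(x^\dagger)+(c_p+1)\varphi(\delta),\qquad v_j=\frac{\rho(\alpha_j)^p}p+\alpha_jG_j.$$

By Lemma 1, $G_j\ge\beta E(x_{\alpha_j},x^\dagger)$ for $k\le j\le m$. Comparison with $x^\dagger$ in (1.2) gives $v_k\le(c_p+2)\delta^p$, which proves the second claim. Minimality of $x_{\alpha_{j+1}}$ gives $v_{j+1}\le v_j-(1-q)\alpha_jG_j$. Since also $v_m\ge(1-q)\alpha_mG_m$, summation yields $(1-q)\sum_{j=k}^m\alpha_jG_j\le v_k$. □

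We may therefore strengthen the test. Let $\alpha_\Sigma$ be the largest $\alpha_i$, $1\le i\le m$, such that

$$\sum_{j=i+1}^m\alpha_jE(x_{\alpha_j},x_{\alpha_i})\le\kappa\delta^p. \tag{5.1}$$

This rule uses the same distances as (1.5), and it needs neither $\varphi$ nor any residual.

**Theorem 6** *Suppose that Assumption VI holds, $\alpha_m\le\Phi_p(\delta)\le\alpha_1$ and $\kappa\ge2^rK_0$.*

*(i) We have $E(x_{\alpha_\Sigma},x^\dagger)\le2^{r-1}q^{-1}(\kappa+K_0)\,\varphi(\delta)$.*

*(ii) If $r=1$ and (LR) holds, then $\rho(\alpha_\Sigma)\le(c_p^p+p\kappa L_{\mathcal R}/q)^{1/p}\,\delta$, and $\alpha_\Sigma$ satisfies (1.4).*

*Proof:* We use $E(x,x')\le2^{r-1}(E(x,x'')+E(x'',x'))$. By Lemma 3, the left-hand side of (5.1) for $i=k$ is at most $2^{r-1}(1+q)K_0\delta^p\le\kappa\delta^p$. Hence $\alpha_\Sigma\ge\alpha_k$, and $E(x_{\alpha_k},x_{\alpha_\Sigma})\le\kappa\delta^p/\alpha_k$. As $\delta^p/\alpha_k\le\varphi(\delta)/q$, item (i) follows.

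For (ii), apply Proposition 1 with $\alpha_i=\alpha_\Sigma$. By (LR) and (5.1), the right-hand side of (2.1) is at most $\kappa L_{\mathcal R}\delta^p/q$, and Lemma 1 bounds $\rho(\alpha_k)$. The penalty rate follows from (i) and (LR). □

**Remark 2** Summation does not reintroduce the saturation of the discrepancy principle. Let $A$ act between Hilbert spaces, let $\mathcal R=\frac12\|\cdot\|^2$, let $d$ be the norm distance and $p=r=2$, and let $0\ne x^\dagger=A^*Aw$. Then

$$\|x_\alpha-x^\dagger\|^2\le2\alpha^2\|w\|^2+2\|(\alpha+A^*A)^{-1}A^*(y^\delta-y)\|^2.$$

Moreover $\sum_j\alpha_j\lambda/(\alpha_j+\lambda)^2\le2/(1-q)$ for all $\lambda\ge0$. If $\alpha_i^3\|w\|^2\le\delta^2$, spectral calculus thus bounds the left-hand side of (5.1) by $17\delta^2/(1-q)\le4K_0\delta^2$. Comparison with the largest such $\alpha_i$ gives $\|x_{\alpha_\Sigma}-x^\dagger\|=\mathcal O(\delta^{2/3})$.

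### 5.2. Capping the residual

In Hilbert space the large residual buys a better error rate. For linear problems in the metric case, with a globally Lipschitz penalty, it gains at most a constant factor in the worst-case error at each individual solution. Fix $\tau>1$. Let $\alpha_c$ be the largest grid point in $[\alpha_m,\alpha_*]$ with $\rho(\alpha_c)\le\tau\delta$, and let $\alpha_c=\alpha_m$ if there is none.

**Proposition 2** *Let $F=A$ be linear on a convex domain, let $r=1$, and let (LR) hold at all points of the domain where $\mathcal R$ is finite. Then, with suprema over all data obeying (1.1),*

$$\sup_{y^\delta}d(x_{\alpha_c},x^\dagger)\le\Big(1+\frac{2p\kappa L_{\mathcal R}}{q(1-\tau^{-p})}\Big)\sup_{y^\delta}d(x_{\alpha_*},x^\dagger).$$

*Proof:* Put $\omega(t)=\sup\{\mathcal R(x^\dagger)-\mathcal R(x):x\in\mathcal D(F),\ \|A(x-x^\dagger)\|\le t\}$. By convexity, $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. For data $y^\delta=Ax$, all minimizers satisfy $\mathcal R(x_\alpha)\le\mathcal R(x)$. Hence

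$$\omega(\delta)\le L_{\mathcal R}\sup_{y^\delta}d(x_{\alpha_*},x^\dagger).$$

If $\alpha_c<\alpha_*$, then $\rho:=\rho(\alpha_c/q)>\tau\delta$, and minimality gives

$$(1-\tau^{-p})\rho^p\le\rho^p-\delta^p\le\frac{p\alpha_c}q\,\omega(2\rho)\le\frac{2p\alpha_c\rho}{q\delta}\,\omega(\delta).$$

Therefore

$$d(x_{\alpha_c},x_{\alpha_*})\le\frac{\kappa\delta^p}{\alpha_c}\le\frac{2p\kappa\,\omega(\delta)}{q(1-\tau^{-p})},$$

and the triangle inequality completes the proof. □

## 6. Concluding discussion

Under Assumption VI and (LF), with $\alpha_m\le\Phi_p(\delta)$, the best possible general orders for the residual of the Lepskiĭ choice are as follows, with $t_\delta$ from (3.1).

| | $r=1$ | $r>1$ |
|---|---|---|
| with (LR) | $\delta\,(1+\ln_+(\varphi(\delta)/\delta))^{1/p}$ | $\delta^{p/(p+r-1)}$ |
| without (LR) | $t_\delta$ | $t_\delta$ |

So these hypotheses guarantee the order $\delta$ exactly when $r=1$ and $\varphi(t)/t$ is bounded. In the metric case with (LR) and $\varphi(t)=t^\mu$, $0<\mu<1$, the sharp bound is asymptotically $((1-\mu)\Lambda)^{1/p}\,\delta\ln^{1/p}(1/\delta)$.

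Tuning the fixed parameters does not remove the loss. Theorems 3 and 5 hold for every threshold $\kappa>0$, and refining the grid only decreases $\Lambda$ towards $p\kappa L_{\mathcal R}$. By Theorem 6, it suffices to replace the maximum of the comparisons by their sum, with a suitable threshold.

The lower bounds concern fixed solutions along sequences of noise levels, and we do not claim them for all small $\delta$. For operators outside the class (4.5), Theorem 5 shows that $\rho(\alpha_*)/\delta$ is generically unbounded in the worst case, but it does not determine the growth.

## Appendix A. Examples for the sharpness of Theorem 2

Let $p>1$, $r\ge1$, $\kappa>0$, the grid and the concave index function $\varphi$ be arbitrary. We show that each bound in Theorem 2 is attained, up to a constant and along a sequence of noise levels, by a linear problem that satisfies the corresponding hypotheses with a multiple of $\varphi$. Both functions $\Theta$ on the left-hand sides in (3.1) obey $\Theta(\lambda t)\ge\lambda\Theta(t)$ for $\lambda\ge1$. So constant factors in $\varphi$ or $\delta$ do not affect the orders.

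Let $X=\ell^1$, $Y=\ell^p$ and $d(x,x')=\|x-x'\|_1$. Put

$$Ae_k=\sigma_ke_k,\qquad\mathcal R(x)=\sum_kw_k|x_k|,\qquad0<\sigma_k\le1\le w_k,\qquad\lambda_k=w_k/\sigma_k.$$

Then (LF) holds, and (LR) holds if all $w_k=1$. We use exact data $y^\delta=Ax^\dagger=(y_k)$ with $y_k\ge0$. The functional (1.2) decouples, and

$$\sigma_k\big(x^\dagger_k-(x_\alpha)_k\big)=\min\{y_k,(\alpha\lambda_k)^{1/(p-1)}\}. \tag{A.1}$$

As in (4.1),

$$\|h\|_1\le\mathcal R(h)\le\mathcal R(x^\dagger+h)-\mathcal R(x^\dagger)+2\sum_k\lambda_k\min\{y_k,\|Ah\|\}. \tag{A.2}$$

The set $\mathcal M=\{x:\mathcal R(x)\le\mathcal R(x^\dagger)+1\}$ is bounded and contains all minimizers. On it, $\|h\|_1\ge\beta\|h\|_1^r$ for some $0<\beta\le1$.

### Appendix A.1. A single coordinate

Take $\sigma_k=w_k=1$ and $x^\dagger=e_1$. By (A.2) and (2.2), Assumption VI holds with a multiple of $\varphi$. For $\alpha\le1$, the residual, the penalty deficit and $d(x_\alpha,x^\dagger)$ all equal $\alpha^{1/(p-1)}$. A grid point $a\le1$ is reached if $a^{1+r/(p-1)}\le\kappa\delta^p$. Hence the residual and the deficit at $\alpha_*$ are at least a multiple of $\delta^{p/(p+r-1)}$.

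This settles the residual bound in Theorem 2(ii). If $\varphi(t)/t$ is bounded, it settles all four bounds, since they are then all of this order.

### Appendix A.2. A lacunary solution

Let $\varphi(t)/t\to\infty$ as $t\to0$. Choose $y_n\downarrow0$ such that the numbers $\lambda_n:=\varphi(y_n)/y_n$ satisfy

$$\lambda_1\ge1,\qquad\lambda_{n+1}\ge2\lambda_n,\qquad\varphi(y_{n+1})\le\varphi(y_n)/2.$$

We consider two problems:

- (a) $\sigma_n=1$ and $w_n=\lambda_n$, so that $x^\dagger_n=y_n$;
- (b) $\sigma_n=1/\lambda_n$ and $w_n=1$, so that $x^\dagger_n=\varphi(y_n)$.

Splitting the sum at $y_n=t$ gives $\sum_n\lambda_n\min\{y_n,t\}\le4\varphi(t)$. By (A.2), both problems satisfy Assumption VI with $8\varphi$.

For large $n$ put $a_n=\lfloor\Phi_p(y_n)\rfloor$. At $\alpha=a_n$, the right-hand side of (A.1) is at most $2^{-(n-k)/(p-1)}y_n$ for $k\le n$, and at least $q^{1/(p-1)}y_n$ for $k=n$. The entries $\sigma_k$ are nonincreasing and $x^\dagger_{k+1}\le x^\dagger_k/2$. Hence, with constants independent of $n$,

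$$\|x^\dagger-x_{a_n}\|_1\le Cx^\dagger_n,\qquad\rho(a_n)\ge cy_n,\qquad\mathcal R(x^\dagger)-\mathcal R(x_{a_n})\ge c\varphi(y_n).$$

The minimizers decrease coordinatewise in $\alpha$. So $a_n$ is reached at the noise level defined by $\kappa\delta_n^p=a_n(Cx^\dagger_n)^r$.

In problem (a), $t_{\delta_n}$ is comparable to $y_n$, and both bounds of Theorem 2(i) are attained. In problem (b), condition (LR) holds and $u_{\delta_n}$ is comparable to $y_n$, so the penalty bound of Theorem 2(ii) is attained.
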